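\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}
\title{Global Data-Driven Tracking Control at a Fixed Sampling Period for Euler-Lagrange Systems with Ballistic Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies global stability of backstepping control with a learned feed-forward term. The stability theorem of Yao, Si, Wu and Yao concerns an Euler-discretized model and relies on bounds for the network errors. We treat the continuous plant behind a periodic zero-order hold. The dynamics are unknown within known bounds, the reference has bounded velocity and acceleration, and the actor output is clipped but otherwise arbitrary. We call an inertia matrix ballistic if long paths of small total geodesic curvature leave their starting points at a linear rate. For every ballistic inertia, we obtain global uniform ultimate boundedness with bounded torque, under persistent disturbances and without any need for friction. The admissible sampling periods $h$ do not depend on the initial state, and the ultimate position error is $O(h^2)$. For periodic inertia and bounded torque, the ballistic condition is also necessary in our disturbance class, which includes workless forces of linear growth on average over each sample. The condition holds whenever the inertia depends on at most one coordinate, as in two-link revolute arms. For the Euler model we prove a regional result and show that its velocity range has the optimal order $1/h$ among deterministic controllers.
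\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns digital tracking control of Euler-Lagrange systems whose dynamics are unknown. Such systems include robot arms, gimbals and positioning stages. Their controllers read the state at a fixed rate and hold the torque between readings. Since Coriolis forces are quadratic in the velocity, a fast mechanism can change direction many times within one sample. A torque that opposes the measured velocity may then add energy.

Reinforcement learning designs address the unknown dynamics with actor-critic networks. Weight boundedness for direct heuristic dynamic programming (dHDP) \cite{si} was studied in \cite{liu,sokolov}. Yao, Si, Wu and Yao \cite{yao} combined dHDP with backstepping, and their Theorem 1 asserts uniform ultimate boundedness (UUB) of the tracking errors without restricting the initial state. The theorem is stated for an Euler approximation of the plant. Its proof uses uniform bounds on the actor errors along the closed-loop motion, and the ultimate bound is expressed through them. The function being approximated grows with the velocity, so these bounds already contain much of the stability question.

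Sampled-data theory offers two kinds of guarantee. Designs based on approximate models are semiglobal \cite{nesic}: the sampling period shrinks as the set of initial states grows. Sampled-data funnel control, which can safeguard a learning controller, likewise computes its period from a set containing the initial error \cite{lanza}. Global results with a positive sampling period use additional structure, such as suitable Lyapunov inequalities \cite{kk} or a compact absorbing set \cite{kkr}. A frictionless mechanism under persistent disturbance has no absorbing set of its own. Even in continuous time, the standard structural bounds allow global PID regulation with scalar gains for one joint but not for several \cite{zhao}. We know of no published condition on the inertia that decides whether global tracking is possible at a fixed sampling period.

In this paper, we give such a condition. We keep the backstepping and actor structure of \cite{yao}, saturate two of its signals, and precede it by a braking stage. The brake is a virtual spring whose anchor is reset periodically. Resetting controllers are known in continuous time \cite{bupp}, and the closest to ours is the sampled integral technique of \cite{casagrande}. The exact accounting of work under a zero-order hold comes from \cite{stramigioli}. We identify a class of plants on which the held spring overcomes persistent disturbances at all speeds, and we prove a converse.

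The paper makes three contributions.
\begin{itemize}
\item[1)] Under known bounds on the plant and the reference, we prove UUB with an explicit $O(h^2)$ bound for every clipped actor, with no assumption on weights or approximation errors. For initial velocity errors of order $1/h$, this holds for both the plant and the Euler model (Theorem 1). For a plant with ballistic inertia, it holds globally (Theorem 2).
\item[2)] If a periodic inertia is not ballistic, then no bounded-torque controller is global against the disturbances of Assumption 2, for any period and even with a known model (Theorem 3). For the Euler model with unknown inertia, no deterministic controller is global, even with one joint (Theorem 4).
\item[3)] We verify the ballistic condition for inertias that depend on one coordinate and for nearly constant periodic inertias with two coordinates. We also give a plant on which bounded disturbances alone defeat every bounded-torque controller.
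\end{itemize}
These results concern closed-loop stability. We make no claim about weight convergence or Bellman optimality.

Section II states the problem. Sections III and IV construct the two control blocks. Section V contains the analysis, Section VI treats the examples, and Section VII concludes.

\section{Problem Formulation}

The plant is
\begin{equation}\label{plant}
M(q)\ddot q+V_m(q,\dot q)\dot q+d(t)=u(t),\qquad d=G(q)+F(\dot q)+\tau_d(t),
\end{equation}
where $q\in\R^n$ and $d$ collects gravity, friction and disturbances. Joint angles are not reduced modulo $2\pi$. The Coriolis term is the one determined by $M$:
\begin{equation}\label{cor}
V_m(q,v)v=\Big(\sum_i v_i\,\partial_iM(q)\Big)v-\tfrac12\nabla_q\big(v^TM(q)v\big).
\end{equation}
The controller measures $x_1(k)=q(kh)$ and $x_2(k)=\dot q(kh)$, and applies $u(t)=u(k)$ on $[kh,(k+1)h)$. The Euler model used in \cite{yao} is
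\begin{equation}\label{euler}
\begin{aligned}
x_1(k+1)&=x_1(k)+hx_2(k),\\
M(x_1(k+1))x_2(k+1)&=M(x_1(k))x_2(k)+h\big[u(k)-V_m(x_1(k),x_2(k))x_2(k)-d(k)\big].
\end{aligned}
\end{equation}
Norms are Euclidean. The functions $M$ and $d$ are unknown, while the constants in the following assumptions are known.

\textbf{Assumption 1.} $M$ is symmetric and $C^2$, with $m_1I\le M(q)\le m_2I$, $m_1>0$, and $\|M(q)-M(q')\|\le\mu\|q-q'\|$.

We write $\lambda=m_1/m_2$. By Eq.~\eqref{cor}, $\|V_m(q,v)v\|\le\frac32\mu\|v\|^2$.

\textbf{Assumption 2.} For some $b>0$, the motion satisfies
\begin{equation}\label{dist}
-\dot q^Td\le b\|\dot q\|\ \text{ a.e.},\qquad
\int_{kh}^{(k+1)h}\frac{\|d\|}{1+\|\dot q\|}\,dt\le bh\ \text{ for all }k.
\end{equation}
For Eq.~\eqref{euler}, we assume instead that $\|d(k)\|\le b(1+\|x_2(k)\|)$.

This covers every bounded disturbance, as in \cite{yao}, together with bounded gravity and dissipative friction of at most linear growth. Friction may be absent. It also covers workless forces, such as unmodeled gyroscopic torques, that are at most linear in the speed on average over each sample.

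\textbf{Assumption 3.} The reference $q_d$ is $C^2$, with $\|\dot q_d\|\le\nu_1$ and $\|\ddot q_d\|\le\nu_2$. The values $q_d(kh)$ and $\dot q_d(kh)$ are available at step $k$.

Let $e_1=q-q_d$. The objective is \emph{global UUB}: $(e_1,\dot e_1)$ stays bounded and remains in a fixed ball after a time that is uniform over bounded sets of initial errors and over all admissible $d$. The relevant property of $M$ is as follows.

\textbf{Definition 1.} A \emph{path} of length $\ell$ is a curve $\gamma:[0,\ell]\to\R^n$ whose tangent $\theta=\gamma'$ is absolutely continuous and satisfies $\theta^TM(\gamma)\theta=1$. Its \emph{bending} is
\[
B(\gamma)=\int_0^\ell\|\kappa(s)\|\,ds,\qquad \kappa=M(\gamma)\theta'+V_m(\gamma,\theta)\theta .
\]
The inertia is \emph{ballistic}, with constant $\sigma>0$, if every path satisfies
\begin{equation}\label{ball}
\ell\ge1/\sigma\ \text{ and }\ B(\gamma)\le\sigma\quad\Longrightarrow\quad\|\gamma(\ell)-\gamma(0)\|\ge\sigma\ell .
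\end{equation}

Paths with zero bending are the free motions, that is, the geodesics of $M$. Up to constants depending on $m_1$ and $m_2$, bending is total geodesic curvature.

\section{Backstepping To Provide Regional Tracking Control}

Let $\sat_r$ denote the projection onto the centered ball of radius $r$. Choose an actor limit $\bar f\ge0$ and set
\begin{equation}\label{const}
K=\frac{\bar f+3\mu+2b}{m_1},\quad D=K(1+2\nu_1^2)+\nu_2,\quad r=\frac{\lambda}{256K},\quad h_1=\frac r2\sqrt{\frac KD}.
\end{equation}
Every $h\le h_1$ satisfies
\begin{equation}\label{small}
h\le r/2,\qquad h\nu_1\le r/2,\qquad h^2D\le\lambda r/1024.
\end{equation}

\textbf{Step 1.} With $c_1=1-\lambda/4$, define the virtual control $\alpha$ and the error $e_2$ by
\[
\psi_k=\sat_r\big((1-c_1)e_1(k)\big),\qquad \alpha(k)=\dot q_d(kh)-\psi_k/h,\qquad e_2(k)=x_2(k)-\alpha(k).
\]
The saturation keeps the requested velocity bounded when the position error is large.

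\textbf{Step 2.} With $c_2=-m_1/h$, apply
\begin{equation}\label{track}
u(k)=\hat f(k)+c_2e_2(k),\qquad\|\hat f(k)\|\le\bar f .
\end{equation}
Here $\hat f(k)$ may be the output of the dHDP actor of \cite{yao} passed through $\sat_{\bar f}$, with any initial weights and learning rates. Only the bound $\bar f$ enters the analysis.

\section{A Resetting Spring To Provide High-Speed Braking}

Braking proceeds in windows of $N$ samples. In a window that starts at step $k_0$, the torque is
\begin{equation}\label{brake}
u(k)=-\frac{c_3}{Nh\,\|x_2(k_0)\|}\big(x_1(k)-x_1(k_0)\big),\qquad k_0\le k<k_0+N .
\end{equation}
It opposes the displacement accumulated in the window, so the direction of the measured velocity is not used. For a ballistic inertia, choose
\begin{equation}\label{gains}
N\ge\max\Big\{\frac{32}{m_1\sigma^2},\frac{4}{\sigma r\sqrt{m_1}}\Big\},\qquad c_3\ge\frac{48b}{m_1\sigma^2},
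\end{equation}
and put
\begin{equation}\label{h0}
U=\frac{2c_3}{\sqrt\lambda},\qquad h_0=\min\Big\{h_1,\ \frac{\min\{m_1,\sigma\sqrt{\lambda m_1}\}}{2N(2U+3b)}\Big\}.
\end{equation}
None of these numbers depends on the initial state. Algorithm 1 joins the two blocks.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1.} Global tracking at a fixed sampling period\\
\hline
Set $k=0$.\\
\textbf{Braking:} while $h\|x_2(k)-\dot q_d(kh)\|>r$,\\
\qquad apply Eq.~\eqref{brake} for one window with $k_0=k$, and increase $k$ by $N$.\\
\textbf{Tracking:} apply Eq.~\eqref{track} at all remaining steps,\\
\qquad and update the actor and the critic by any rule.\\
\hline
\end{tabular}
\end{center}

\section{Lyapunov Stability Analysis}

We first relate bending to force and analyze one braking window. We then describe the free motions of a non-ballistic inertia and prove the main results.

\subsection{Preliminaries}

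Let $S=(\dot q^TM(q)\dot q)^{1/2}$, so that $S^2/2$ is the kinetic energy.

\textbf{Lemma 1.} Let Assumption 1 hold, let $\dot q$ be absolutely continuous and nonzero, and put $f=M\ddot q+V_m\dot q$. The change of parameter $ds=S\,dt$ turns $q$ into a path $\gamma$ with $\theta=\dot q/S$, and
\begin{equation}\label{split}
f=\dot SM\theta+S^2\kappa,\qquad\dot S=\theta^Tf,\qquad B(\gamma)\le\frac2{\sqrt\lambda}\int\frac{\|f\|}{S}\,dt .
\end{equation}

\textbf{Proof of Lemma 1.} The first identity follows from $\ddot q=\dot S\theta+S^2\theta'$, because Eq.~\eqref{cor} is quadratic in $v$. Eq.~\eqref{cor} also gives $\theta^T\kappa=\frac12(\theta^TM\theta)'=0$, which yields the second. Since $\|\theta\|\le m_1^{-1/2}$ and $\|M\theta\|\le m_2^{1/2}$,
\[
S^2\|\kappa\|=\|f-(\theta^Tf)M\theta\|\le2\lambda^{-1/2}\|f\|.
\]
Dividing by $S$ and integrating in $t$ gives the third. \eop

\textbf{Lemma 2.} Let Assumptions 1 and 2 hold, let $M$ be ballistic, and choose $N,c_3$ by Eq.~\eqref{gains} and $h\le h_0$. If a window starts with $\|\dot q\|\ge r/(2h)$ and $S=S_0$, then $\|u\|\le U$ and $S\le2S_0$ throughout the window. At its end,
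\begin{equation}\label{drop}
S\le S_0-bNh/\sqrt{m_1}.
\end{equation}

\textbf{Proof of Lemma 2.} Let the window be $[0,Nh]$, and write $q_i=q(ih)$ and $v_0=\dot q(0)$. Eq.~\eqref{small} gives $\|v_0\|\ge1$, so $S_0\ge\sqrt{m_1}$. As long as $S_0/2\le S\le2S_0$, we have
\[
\|\dot q\|\le2S_0/\sqrt{m_1}\le2\|v_0\|/\sqrt\lambda,\qquad \|u\|\le U,\qquad (1+\|\dot q\|)/S\le3/\sqrt{m_1}.
\]
On this part of the window, Eqs.~\eqref{dist} and \eqref{h0} imply
\[
\int\frac{\|u-d\|}{S}\,dt\le\frac{Nh(2U+3b)}{\sqrt{m_1}}\le\frac12\min\{\sqrt{m_1},\sigma\sqrt\lambda\}.
\]
By Lemma 1, $|\log(S/S_0)|\le1/2<\log2$. By continuity these estimates hold on the whole window, and the path traced has bending at most $\sigma$. Its length is at least $NhS_0/2\ge Nr\sqrt{m_1}/4\ge1/\sigma$. Eqs.~\eqref{ball} and \eqref{gains} now give
\[
\|q_N-q_0\|^2\ge\frac{(\sigma NhS_0)^2}4,\qquad\sum_{i<N}\|q_{i+1}-q_i\|^2\le\frac{4Nh^2S_0^2}{m_1}\le\frac{(\sigma NhS_0)^2}8 .
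\]
The work of the held torque is exactly
\[
\sum_{i<N}u(i)^T(q_{i+1}-q_i)=-\frac{c_3}{2Nh\|v_0\|}\Big(\|q_N-q_0\|^2-\sum_{i<N}\|q_{i+1}-q_i\|^2\Big).
\]
Put $a=bNh/\sqrt{m_1}$. Since $S_0\ge\sqrt{m_1}\|v_0\|$, this work is at most $-c_3\sigma^2\sqrt{m_1}NhS_0/16\le-3aS_0$. The work of $-d$ is at most $b\int\|\dot q\|\,dt\le2aS_0$. Therefore $S(Nh)^2\le S_0^2-2aS_0$, which implies Eq.~\eqref{drop}. \eop

We call $M$ \emph{periodic} if it has period $2\pi$ in every coordinate, as for an arm with revolute joints. In that case free motion defines a flow $\phi_s$ on the compact manifold
\[
\Sigma=\{(q,\theta)\in\T^n\times\R^n:\theta^TM(q)\theta=1\}.
\]
Let $X$ be its vector field, and let $\gamma_\eta$ be the free motion from $\eta\in\Sigma$, lifted to $\R^n$. A path \emph{joins} $\xi$ to $\eta$ if $(\gamma,\theta)$ starts at $\xi$ and ends at $\eta$ in $\Sigma$. The next proof uses the ideas of Schwartzman's asymptotic cycles \cite{schwartzman} and Easton's strong chains \cite{easton}.

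\textbf{Lemma 3.} Let $M$ satisfy Assumption 1 and be periodic but not ballistic. There is a nonempty compact $\phi$-invariant set $\Omega\subset\Sigma$ with two properties.
\begin{itemize}
\item[(a)] For all $u\in\R^n$ and $\ell>0$, some $\eta\in\Omega$ satisfies $u^T(\gamma_\eta(\ell)-\gamma_\eta(0))\ge0$.
\item[(b)] For every $\epsilon>0$ there is $\ell_\epsilon$ such that any point of $\Omega$ is joined to any other by a path of length at most $\ell_\epsilon$ and bending at most $\epsilon$.
\end{itemize}

\textbf{Proof of Lemma 3.} In this proof, $C$ denotes constants that depend only on $M$. Along any path, $\xi=(\gamma,\theta)$ satisfies
\begin{equation}\label{lift}
\xi'=X(\xi)+(0,M^{-1}\kappa).
\end{equation}
Since Eq.~\eqref{ball} fails for $\sigma=1/j$, there are paths $\gamma_j$ with length $\ell_j\ge j$, bending at most $1/j$, and displacement less than $\ell_j/j$. Let $\mathfrak m_j$ be the distribution of $\xi_j(s)$ for $s$ uniform in $[0,\ell_j]$. Pass to a subsequence that converges weakly to a probability measure $\mathfrak m$, and let $\Omega$ be its support.

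Eq.~\eqref{lift} gives $\int Xg\,d\mathfrak m_j=O(1/\ell_j)$ for every $C^1$ function $g$. Applying this to $g\circ\phi_s$ shows that $\mathfrak m$, and hence $\Omega$, is invariant. The displacement bound gives $\int\theta\,d\mathfrak m=0$. By invariance, $\gamma_\eta(\ell)-\gamma_\eta(0)$ has $\mathfrak m$-mean zero. This proves (a).

For (b), define a \emph{chain} to be a finite sequence of jumps in $\Sigma$ and of slides along orbits of $\phi$, forward or backward. Its cost is the total length of the jumps. Reversing a chain preserves its cost. We need three facts.

(i) \emph{A path of bending $B$ yields a chain of cost at most $CB$ with the same endpoints.} Cut the path into pieces of length at most one, and apply Gronwall's inequality to Eq.~\eqref{lift} on each piece.

(ii) \emph{If $\delta=\dist(\phi_1\xi,\eta)$ is small enough, a path of length at most two and bending at most $C\delta$ joins $\xi$ to $\eta$.} Add to $\gamma_\xi|_{[0,1]}$ the cubic polynomial that has zero value and derivative at $0$ and corrects the position and velocity at $1$. Its $C^2$ norm is $O(\delta)$. The new curve has $S=1+O(\delta)$ and $f=O(\delta)$, so Lemma 1 applies.

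(iii) \emph{For small $\delta$, a chain of cost less than $\delta$ yields a path of bending at most $C\delta$ with the same endpoints.} Begin the chain with slides of durations $1$ and $-1$. The flow preserves the finite Liouville measure on $\Sigma$, so recurrent points are dense by Poincar\'e's theorem. Consider any slide after the first, say from $\zeta$ to $\phi_s\zeta$. Choose a recurrent point $\zeta'$ near $\zeta$, and $T\ge1-s$ with $\phi_T\zeta'$ near $\zeta'$. Replace the slide by a jump to $\zeta'$, a forward slide of duration $T+s$, and a jump to $\phi_s\zeta$. The added cost can be made arbitrarily small. After consecutive jumps are merged, each jump follows a forward slide of duration at least one. Apply (ii) to the last unit of each such slide.

Any two points of $\Omega$ are limits of points on the paths $\xi_j$. By (i), and reversal if necessary, they are connected in both directions by chains of arbitrarily small cost. By (iii), they are joined by paths of arbitrarily small bending.

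It remains to bound the lengths. Fix a finite $\delta$-net of $\Omega$ and a path of bending at most $\delta$ for each ordered pair of net points. Given $\xi,\eta\in\Omega$, use (ii) to reach a net point near $\phi_1\xi$. Follow the fixed path to a net point near $\phi_{-1}\eta$, and use (ii) again to reach $\eta$. Since $\phi_1$ is Lipschitz, the total bending is at most $C\delta$. The length is bounded independently of $\xi$ and $\eta$. Taking $\delta$ small proves (b). \eop

\subsection{Stability and impossibility results}

\textbf{Theorem 1.} (Regional Stability) Let Assumptions 1--3 hold and let $h\le h_1$. Suppose Eq.~\eqref{track} is applied to Eq.~\eqref{plant} from a sampling instant at which $\|\dot e_1\|\le r/h$. Then, for every initial position and every actor, the errors are bounded and $\|u\|\le\bar f+2m_1r/h^2$. After a time that depends only on the constants and on a bound for the initial $\|e_1\|$,
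\begin{equation}\label{ult}
\|e_1(t)\|\le\frac{100D}{\lambda^2}h^2,\qquad\|\dot e_1(t)\|\le\frac{35D}{\lambda^2}h .
\end{equation}
The same holds for Eq.~\eqref{euler} at the sampling instants, with $x_2(k)-\dot q_d(kh)$ in place of $\dot e_1$.

\textbf{Proof of Theorem 1.} Put $z_k=he_2(k)$ and $\rho_k=\|\psi_k\|+\|z_k\|$. Initially $\|z_k\|\le2r$. Assume this at step $k$, so that $\rho_k\le3r$. For $0\le\tau\le1$, let $y(\tau)=h\dot e_1((k+\tau)h)$. Integration of Eq.~\eqref{plant} gives
\[
y(\tau)+\psi_k=\Big(I-\int_0^\tau m_1M^{-1}\Big)z_k+\int_0^\tau p,\qquad p=h^2M^{-1}(\hat f-V_m\dot q-d)-h^2\ddot q_d .
\]
The matrix $\int_0^\tau m_1M^{-1}$ is symmetric with spectrum in $[\lambda\tau,\tau]$. Let $P=\int_0^\tau\|p\|$ and $Y=\max_{[0,\tau]}\|y\|$. Using $1+\|\dot q\|\le2(1+\|\dot q\|^2)$ and $h\|\dot q\|\le Y+h\nu_1$, we obtain
\begin{equation}\label{yp}
\|y(\tau)+\psi_k\|\le(1-\lambda\tau)\|z_k\|+P,\qquad Y\le\rho_k+P,\qquad P\le h^2D+2KY^2 .
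\end{equation}
While $Y\le4r$, Eqs.~\eqref{const} and \eqref{small} give $P\le h^2D+\lambda Y/32\le\lambda r/4$, and hence $Y<4r$. These bounds therefore hold up to $\tau=1$, where we evaluate $P$ and $Y$ from now on. Substituting $Y\le\rho_k+P$ gives
\begin{equation}\label{P}
P\le\tfrac{32}{31}h^2D+\tfrac{\lambda}{31}\rho_k .
\end{equation}

The vector $\psi_k$ is a multiple of $e_1(k)$ by a factor in $[0,1]$, and it is a $\lambda/4$-Lipschitz function of $e_1(k)$. Since $e_1(k+1)=e_1(k)+\int_0^1y$,
\begin{equation}\label{rec}
\begin{aligned}
\|e_1(k+1)\|&\le\|e_1(k)\|-\|\psi_k\|+\|z_k\|+P,\\
\|z_{k+1}\|&\le(1-\lambda)\|z_k\|+P+\tfrac\lambda4(\rho_k+P).
\end{aligned}
\end{equation}
The last expression is at most $2(1-\lambda)r+\lambda r/4+\lambda r\le2r$. This closes the induction and proves the torque bound.

Take the Lyapunov function $L(k)=\|e_1(k)\|+2\|z_k\|/\lambda$, and note that $\rho_k\ge\min\{r,\lambda L/4\}$. By Eqs.~\eqref{P} and \eqref{rec},
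\[
\Delta L\le-\frac{\rho_k}2+\frac{4P}\lambda\le-\frac13\min\Big\{r,\frac{\lambda L}4\Big\}+\frac{5h^2D}\lambda .
\]
While $L\ge4r/\lambda$, it decreases by at least $r/6$ per step. Below that level,
\[
L(k+1)-60\varepsilon\le(1-\lambda/12)(L(k)-60\varepsilon),\qquad\varepsilon=h^2D/\lambda^2 .
\]
Since $60\varepsilon<4r/\lambda$, $L$ stays below the level, and $L\le64\varepsilon$ after a uniformly bounded number of steps. Then $\rho_k\le L/2\le32\varepsilon$, $P\le3\varepsilon$, $Y\le35\varepsilon$ and $\|e_1(t)\|\le L+Y\le99\varepsilon$. This is Eq.~\eqref{ult}.

For Eq.~\eqref{euler}, let $y_k=z_k-\psi_k$ and $P=h^2D+2K\|y_k\|^2$. Because $\|M(x_1(k+1))-M(x_1(k))\|\le\mu h\|x_2(k)\|$,
\[
y_{k+1}=y_k-m_1M(x_1(k+1))^{-1}z_k+p,\qquad e_1(k+1)=e_1(k)+y_k+p',
\]
with $\|p\|,\|p'\|\le P$. As $\|y_k\|\le\rho_k\le3r$, we again have $P\le\lambda r/4$ and Eqs.~\eqref{P} and \eqref{rec}. The rest is unchanged. \eop

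\textbf{Theorem 2.} (Global Stability) Let Assumptions 1--3 hold, let $M$ be ballistic, and choose $N,c_3$ by Eq.~\eqref{gains}. For every $h\le h_0$ and every actor, Algorithm 1 makes the plant \eqref{plant} globally UUB with the bounds in Eq.~\eqref{ult}. From every initial state, braking lasts at most $\sqrt{m_1m_2}\,\|\dot q(0)\|/b$, and
\[
\|u(t)\|\le\max\{U,\ \bar f+2m_1r/h^2\}\quad\text{for all }t\ge0 .
\]

\textbf{Proof of Theorem 2.} A window starts only if $\|\dot q\|>r/h-\nu_1\ge r/(2h)$, so Lemma 2 applies to every window. Each one lasts $Nh$ and lowers $S$ by at least $bNh/\sqrt{m_1}$. Since $S\ge0$ and $S(0)\le\sqrt{m_2}\|\dot q(0)\|$, the bound on the braking time follows. During braking $S\le2S(0)$, so the position error at the switch is bounded in terms of the initial errors. Theorem 1 applies from the switch onward. \eop

\textbf{Remark 1.} Both orders are optimal. If $d=0$ and the torque is bounded, then $|\dot S|$ is bounded, so braking needs time linear in the initial speed. For the accuracy, we use the usual comparison of mirrored disturbances (see, e.g., \cite{zapf}). With $M=1$, the disturbances $\pm b\cos(2\pi t/h)$ produce identical samples, while the positions differ by $bh^2/\pi^2$ in the middle of every interval.

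\textbf{Remark 2.} The constant $\sigma$ need not be known. The choices $N=\lceil h^{-1/3}\rceil$ and $c_3=h^{-1/3}$ satisfy Eq.~\eqref{gains} and $h\le h_0$ for all sufficiently small $h$.

\textbf{Theorem 3.} (Necessity) Let $M$ satisfy Assumption 1 and be periodic but not ballistic. For all $h,b,\bar u>0$, there is an initial state with the following property. Against every controller with period $h$ and $\|u(k)\|\le\bar u$, some $d$ satisfying Assumption 2 forces $\|\dot q(t)\|\to\infty$ in Eq.~\eqref{plant}.

\textbf{Proof of Theorem 3.} Take $\Omega$ from Lemma 3, and put $\epsilon=bh/(2\sqrt{m_2})$ and $C_1=(\bar u+b)/\sqrt{m_1}$. Suppose that at time $kh$ we have $(q,\theta)\in\Omega$ and $S=S_k\ge S_*$. The constant $S_*$ will be taken large in terms of $M,h,b,\bar u$.

Given $u(k)$, choose $\eta$ by Lemma 3(a) with $\ell=hS_k$. Form the path that first joins the current point to $\eta$ as in Lemma 3(b), and then follows $\gamma_\eta$. Let $q$ move along this path with
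\[
\dot S=\theta^Tu(k)+b\|\theta\| .
\]
Then $|\dot S|\le C_1$, so $S\ge S_k/2$ during the sample if $S_*$ is large. By Lemma 1, this motion solves Eq.~\eqref{plant} with
\[
d=u(k)-\dot SM\theta-S^2\kappa .
\]
We have $-\dot q^Td=S(\dot S-\theta^Tu(k))=b\|\dot q\|$. Also, for large $S_*$,
\[
\int_{kh}^{(k+1)h}\frac{\|d\|}{1+\|\dot q\|}\,dt\le\sqrt{m_2}\Big(\frac{2h(\bar u+C_1\sqrt{m_2})}{S_k}+\epsilon\Big)\le bh .
\]
Thus Assumption 2 holds.

The length covered during the sample differs from $hS_k$ by at most $C_1h^2$. For large $S_*$ it exceeds $\ell_\epsilon$, so the sample ends in $\Omega$. The length covered on $\gamma_\eta$ differs from $hS_k$ by at most $\ell_\epsilon+C_1h^2$. By the choice of $\eta$, the work of the controller is at least $-C_2$, where $C_2=\bar u(2\ell_\epsilon+C_1h^2)/\sqrt{m_1}$. Hence, for large $S_*$,
\[
\tfrac12(S_{k+1}^2-S_k^2)\ge\frac{bhS_k}{2\sqrt{m_2}}-C_2\ge1 .
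\]
Start in $\Omega$ with $S_0=S_*$. The construction repeats at every step and uses no future input, and $S\to\infty$. \eop

\textbf{Corollary 1.} Let $M$ be periodic. Under Assumptions 1--3, global UUB of Eq.~\eqref{plant} is achievable with bounded torque at some fixed sampling period if and only if $M$ is ballistic. If any controller achieves it, even one that knows $M$, then Algorithm 1 achieves it at every sufficiently small period.

\textbf{Proof of Corollary 1.} Combine Theorems 2 and 3. \eop

The last theorem shows that a global statement cannot be based on the Euler model with unknown inertia. Choosing the unknown function along the trajectory is the method of Xie and Guo \cite{xie}.

\textbf{Theorem 4.} (Limit of the Euler Model) Consider Eq.~\eqref{euler} with $n=1$, $d=0$, $h>0$ and $0<\mu\le1$. There is an initial state with $|x_2(0)|\le39/(\mu h)$ such that, for every deterministic causal controller, some smooth periodic $M$ with $3/4\le M\le5/4$ and $|M'|\le\mu$ gives $|x_2(k)|\to\infty$. No torque limit is imposed.

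\textbf{Proof of Theorem 4.} Fix a smooth $\chi$ supported in $(-\frac14,\frac14)$ with $\chi(0)=0$, $\chi'(0)=1$ and $|\chi'|\le1$. On $[0,2\pi)$, let
\[
M(q)=1+\sum_{k\ge0}\vartheta_k2^{-k}\chi(2^kq-1),\qquad|\vartheta_k|\le\mu_k:=\mu2^{-k^2}.
\]
The supports are disjoint, and the periodic extension is smooth and obeys the stated bounds. Moreover, $M(2^{-k})=1$ and $M'(2^{-k})=\vartheta_k$.

Write $w_k=hx_2(k)$ and take congruences modulo $2\pi$. Let $x_1(0)=1$, and choose $w_0\equiv-\frac12$ in $[32/\mu,32/\mu+2\pi)$. We maintain
\[
x_1(k)\equiv2^{-k},\qquad x_1(k+1)\equiv2^{-k-1},\qquad\mu_k|w_k|\ge2^{2k+5}.
\]
Under these relations, Eq.~\eqref{euler} reads $w_{k+1}=w_k+h^2u(k)-\frac12\vartheta_kw_k^2$. The input $u(k)$ is determined by $\vartheta_0,\dots,\vartheta_{k-1}$. As $\vartheta_k$ varies, $w_{k+1}$ fills an interval of length $\mu_kw_k^2\ge1024$. Within $2\pi$ of the endpoint of larger modulus, this interval contains a value $w_{k+1}\equiv-2^{-k-2}$, and that value has $|w_{k+1}|\ge\mu_kw_k^2/4$. With this choice, $x_1(k+2)\equiv2^{-k-2}$ and
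\[
\mu_{k+1}|w_{k+1}|\ge2^{-2k-3}(\mu_k|w_k|)^2\ge2^{2k+7}.
\]
The induction continues, and $|w_k|\to\infty$. \eop

\section{Example Study}

We examine three families of inertias satisfying Assumption 1.

\subsection{Inertia that depends on one coordinate}

The inertia of a serial arm does not depend on its first joint coordinate. The next result therefore covers all two-link revolute arms, and in particular the inertia matrices of both examples in \cite{yao}.

\textbf{Proposition 1.} If $M$ depends on at most one coordinate, then it is ballistic with
\[
\sigma=\tfrac14\min\{\lambda\sqrt{m_1},\ \lambda^{3/2}/\sqrt{m_2}\}.
\]

\textbf{Proof of Proposition 1.} For $n=1$, every path is monotone with $|\theta|\ge m_2^{-1/2}$. For $n\ge2$, write $q=(x,y)$, where $M$ depends only on the scalar $y$. Let $[A(y)\ \ g(y)]$ be the first $n-1$ rows of $M$, and put $p=A\theta_x+g\theta_y$. By Eq.~\eqref{cor}, $p'$ consists of the first $n-1$ components of $\kappa$. Along a path with $B\le\sigma$, we thus have $\|p(s)-p(0)\|\le\lambda\sqrt{m_1}/4$. Completing the square gives
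\[
1=p^TA^{-1}p+c(y)\theta_y^2,\qquad0<c(y)\le m_2 .
\]
If $\|p(0)\|\le\sqrt{m_1}/2$, then $p^TA^{-1}p\le9/16$ throughout. Hence $|\theta_y|\ge1/(2\sqrt{m_2})$, its sign is constant, and Eq.~\eqref{ball} holds.

Otherwise, let $\omega=p(0)/\|p(0)\|$ and $W(q)=\omega^T(x+\int_0^yA^{-1}g)$. Along the path,
\[
W'=\omega^TA^{-1}p\ge\frac{\|p(0)\|}{m_2}-\frac{\lambda\sqrt{m_1}}{4m_1}\ge\frac{\sqrt{m_1}}{4m_2}.
\]
The gradient $\omega^TA^{-1}[A\ \ g]$ of $W$ has norm at most $1/\lambda$. The displacement is therefore at least $\lambda^{3/2}\ell/(4\sqrt{m_2})$. \eop

For these plants, all parameters of Algorithm 1 are explicit in $m_1,m_2,\mu,b,\nu_1,\nu_2,\bar f$. The controller does not need to know on which coordinate $M$ depends.

\subsection{Nearly constant inertia with two coordinates}

A conserved momentum is not required for the ballistic property.

\textbf{Proposition 2.} Let $n=2$. Every smooth periodic $M$ that is sufficiently $C^\infty$-close to a given constant positive definite matrix is ballistic.

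\textbf{Proof of Proposition 2.} We use the following case of P\"oschel's KAM theorem \cite{poschel}. Let $\mathcal A=\{\omega\in\R^2:1<\|\omega\|<2\}$ and $\delta>0$. If $M$ is close enough to the constant matrix, there is an embedding $\Psi$ of $\T^2\times\mathcal A$ into position-velocity space, $\delta$-close to the inclusion in $C^1$, such that $\Psi(\T^2\times\{\omega\})$ is invariant under free motion for all $\omega$ outside a set of measure less than $\delta$.

By Fubini's theorem, on some centered circle in $\mathcal A$ the set $E$ of angles of invariant tori has a complement of measure less than $\delta$. Restrict $\Psi$ to this circle and rescale velocities so that the image lies in $\Sigma$. Rescaling only reparametrizes free motions, so the tori remain invariant. For small $\delta$, the result is a diffeomorphism from $\T^2\times\mathbb S^1$ onto $\Sigma$. The last component of its inverse is a $C^1$ angle $\varphi$ that is within $O(\delta)$ of the polar angle of $\theta$. It satisfies $X\varphi=0$ wherever $\varphi\in E$.

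Along a path, Eq.~\eqref{lift} gives $|\varphi'|\le C\|\kappa\|$ whenever $\varphi\in E$. The values in $E$ that $\varphi$ attains thus have measure at most $CB$, so its range is an arc of length at most $CB+\delta$. For small $\delta$ and $B$, the tangent stays within angle $\pi/3$ of $\theta(0)$. The displacement is then at least $\ell/(2\sqrt{m_2})$. \eop

\subsection{A plant defeated by bounded disturbances}

The disturbance in Theorem 3 includes short, large workless forces. We do not know whether the ballistic condition is necessary when $d$ is merely bounded. The next example, based on the Luneburg lens \cite{luneburg}, shows that some condition on $M$ is still needed.

\textbf{Proposition 3.} Let $n=2$ and $M=m(q)I$, where $m$ is smooth, positive and periodic, with $m=2-\|q\|^2$ for $\|q\|^2\le3/2$. Fix any $h,b,\bar u>0$, and let $d=-b\dot q/\|\dot q\|$. If $q(0)=(1,0)$ and $\dot q(0)=(0,S_0)$ with $S_0$ large, then $\|\dot q\|\to\infty$ for every input sequence with $\|u(k)\|\le\bar u$.

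\textbf{Proof of Proposition 3.} We work up to the first time $T$ at which $\|q\|^2=3/2$ or $S=S_0/4$. Implied constants do not depend on $S_0$ or on the input sequence.

For large $S_0$, the quantity $H=S^2/2-u^Tq$ lies in $[S^2/4,S^2]$. Between samples, $\dot H=b\|\dot q\|\ge bS/\sqrt2$, so $\sqrt H$ grows at rate at least $b/3$. At a sample, $\sqrt H$ jumps by at most $3\bar u/S\le bh/6$. Therefore
\begin{equation}\label{grow}
S(t)\ge S_0/2+bt/6 .
\end{equation}

Let $p=m\dot q/S$, so that $\|q\|^2+\|p\|^2=2$. Since $d$ is parallel to $p$, Eq.~\eqref{plant} gives
\[
\dot q=\frac Smp,\qquad\dot p=-\frac Smq+\frac1S\Big(u-\frac{p^Tu}{m}p\Big).
\]
The scalar cross product $J=q\times p$ satisfies $J(0)=1$ and
\[
\dot J=\frac{g(q,p,u)}{mS},\qquad g=\|p\|^2\,q\times u-(p^Tu)\,q\times p .
\]
Let $R_s$ be the flow of $q'=p$, $p'=-q$, and put $Q=-\frac12\int_0^\pi g(R_s(q,p),u)\,ds$. The polynomial $g$ is odd in $(q,p)$ and $R_\pi=-I$, so the derivative of $Q$ along $R_s$ equals $g$. Consequently, $J-Q/S^2$ has time derivative $O(S^{-3})$ between samples and jumps of size $O(S^{-2})$ at samples. Summing these contributions with Eq.~\eqref{grow} gives $|J-1|=O(1/S_0)$ up to time $T$.

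If $\|q\|^2=3/2$, then $J^2\le\|q\|^2\|p\|^2=3/4$, which is impossible for large $S_0$. Eq.~\eqref{grow} excludes $S=S_0/4$. Hence $T=\infty$ and $S\to\infty$. \eop

\section{Conclusion}

This study has identified when backstepping with a learned feed-forward term can be extended to a global design at a fixed sampling period. For ballistic inertia and under known bounds, a resetting spring followed by saturated backstepping gives global UUB with bounded torque and error $O(h^2)$, for every clipped actor. For periodic inertia and the disturbances of Assumption 2, no bounded-torque controller succeeds on any other plant. Our constants are conservative. Two questions remain open here: the exact condition when disturbances are only bounded, and which serial arms with three or more joints are ballistic.

\end{document}
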